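# Identifying General Causal Structures under an Arbitrary Smooth Hidden Dynamic Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured variables in a dynamical system influence one another, and they also respond to drivers that are never measured. Existing theory separates these two sources of dependence by restricting the mechanisms, restricting the dimension or dynamics of the drivers, or using an instrument. We show that in continuous time none of this is needed. Consider a nonlinear stochastic differential equation whose drift and noise depend on an autonomous hidden process. We assume that the influence of this process is Hölder continuous in time with exponent above 1/2, with Gaussian tail bounds, and that the observations are bounded in probability. Then the law of the observations determines the joint law of the observations and of the entire random, time-varying causal mechanism.

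This identifies the directed causal graph, including cycles, and the distributions under interventions. It also identifies the hidden process whenever different hidden states give different mechanisms. The hidden process may be infinite-dimensional, non-Markovian and nonstationary, and it may confound every pair of variables. No faithfulness, completeness or genericity is assumed. The threshold 1/2 is sharp, and neither autonomy nor boundedness in probability can be dropped. We also characterize observational equivalence exactly on a finite time interval.

## 1 Introduction

Temperatures in two regions may move together because heat passes between them, or because both respond to a large-scale circulation. The circulation may also change the strength and direction of the heat transfer. A causal analysis of such a system has two tasks: (i) recovering the hidden dynamic process, and (ii) recovering the causal relations among the observed variables. Fu et al. (2025) pose this joint problem for climate data. It is a form of the old problem of distinguishing true state dependence from unobserved heterogeneity (Feller, 1943; Heckman, 1981).

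Causal representation learning starts with the hidden process. Fu et al. (2025) take it to be a finite-dimensional Markov chain and apply the operator method of Hu and Schennach (2008), which requires injective conditional expectation operators. They then pass to the observed graph under acyclicity, faithfulness and a variability condition. Causal discovery starts with the graph. It can allow general hidden processes, but independence constraints then give only an equivalence class (Mogensen and Hansen, 2020).

We solve both tasks for systems observed in continuous time, using the fact that the drivers are smoother in time than the noise. A linear example shows why this helps. Let $dx_t=(Ax_t+z_t)\,dt+dW_t$, where $A$ is stable and $z$ is stationary, independent of $W$, and has spectral density $o(\omega^{-2})$. Up to normalization, the inverse spectral density of $x$ is
$$\omega^2I+i\omega(A-A^\top)+A^\top A+o(1),\qquad \omega\to\infty .$$
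High frequencies thus reveal $A-A^\top$ and $A^\top A$, and only one stable matrix fits them.

We prove that both steps survive when $Ax+z_t$ is replaced by an arbitrary random nonlinear field and the noise level is random too. The difficulty is that a record visits only one state at each time, while the mechanism may never repeat. Nevertheless, the observed law determines the joint distribution of the mechanism at all states and all times.

## 2 Problem Setup

**Technical Notations.** The observed state is $x_t\in\mathbb R^d$, and $y$ denotes a generic point of $\mathbb R^d$. We write $B_R=\{|y|\le R\}$, and $\nabla$ is the gradient or Jacobian in $y$. Hats mark the objects of a second model.

**Data Generating Process.** Let $(z_t)_{t\ge0}$ take values in any measurable space $\mathcal Z$, and let $W$ be a $d$-dimensional Brownian motion. The observations solve, for all $t\geq 0$,
$$dx_t=b(x_t,z_t)\,dt+\sigma(x_t,z_t)\,dW_t. \tag{1}$$
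The functions $b,\sigma$, the space $\mathcal Z$ and the joint law of $(x_0,z)$ are all unknown. Put
$$b_t(y)=b(y,z_t),\qquad \sigma_t(y)=\sigma(y,z_t),\qquad a_t=\sigma_t\sigma_t^\top,\qquad \theta_t=a_t^{-1}b_t .$$
The *mechanism* at time $t$ is the pair of random functions $m_t=(b_t,a_t)$ on $\mathbb R^d$. It describes how the system would move from every state, including states that it does not occupy.

For the causal interpretation, $\sigma$ is diagonal with positive entries, and row $i$ of (1) is the structural equation of variable $i$. The *causal graph* has an edge $j\to i$, for $j\ne i$, if with positive probability $b_{t,i}$ or $a_{t,ii}$ depends on $y_j$ at some time. Cycles are allowed. Theorems 3.2 and 3.3 do not need $\sigma$ to be diagonal.

## 3 Identification Theory

**Overview of Theory.** Lemma 3.1 shows that reweighting the observations imitates steering the system along a chosen path. Theorem 3.2 uses this to determine exactly what a finite record reveals. Theorem 3.3, the main result, removes the remaining ambiguity over an unbounded time interval. Corollaries 1–3 recover the graph and the latent variables. Proposition 3.4 shows where identifiability ends.

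### 3.1 Observational Equivalence on a Finite Interval

We impose three assumptions on every model.

**A1 (Nondegenerate Noise).** Almost surely $b_t(y)$, $\sigma_t(y)$ and their gradients are continuous in $(t,y)$. For every $R$ there is a constant $c_R$ with $c_R^{-1}I\preceq a_t(y)\preceq c_RI$ for all $t$ and all $y\in B_R$.

**A2 (Autonomous Drivers).** $W$ is independent of $(x_0,(z_t)_{t\ge0})$.

**A3 (Drivers Smoother than Noise).** There is $\alpha\in(\tfrac12,1]$ such that, for every $R$, the variables
$$K_{n,R}=\sup_{s\ne t\in[n,n+1],\ y\in B_R}\Big(|\theta_t(y)|+|\nabla\theta_t(y)|+\frac{|\theta_t(y)-\theta_s(y)|}{|t-s|^\alpha}\Big)$$
satisfy $\sup_n\mathbb E\exp(\varepsilon_RK_{n,R}^2)<\infty$ for some $\varepsilon_R>0$.

A quantity is *determined* if it is the same in any two models that satisfy these assumptions and have the same observed law. Define
$$V_t=\tfrac12\theta_t^\top a_t\theta_t+\tfrac12\operatorname{tr}(a_t\nabla\theta_t),\qquad S(\gamma)=\int_0^T\theta_t(\gamma_t)\cdot d\gamma_t-\int_0^TV_t(\gamma_t)\,dt .$$

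**Lemma 3.1 (Observable Action).** *Assume A1–A3. Let $\gamma$ be a continuous piecewise linear path on $[0,T]$, with $\gamma_0=x_0$ and all other knots deterministic. Let $f$ be a bounded continuous function of $x_0,a_{t_1}(\gamma_{t_1}),\dots,a_{t_k}(\gamma_{t_k})$ that vanishes for large $|x_0|$. Then $\mathbb E[f\,e^{S(\gamma)}]$ is determined by the law of $x$ on $[0,T]$.*

To describe the information in these expectations, set
$$\Omega_t=\nabla\theta_t-(\nabla\theta_t)^\top,\qquad \varphi_t(y)=\int_0^1\theta_t(ry)\cdot y\,dr,$$
$$U_t(y)=\varphi_t(y)-\varphi_0(y)+\int_0^t\big(V_s(y)-V_s(0)\big)\,ds .$$
We call $\chi_T=\big(x_0,(a_t,\Omega_t,U_t)_{t\le T}\big)$ the *characteristics* of the model. They are a random, time-integrated form of the reciprocal characteristics of Krener (1988) and Clark (1991).

**Theorem 3.2 (Finite-Horizon Equivalence).** *Two models satisfying A1–A3 give the same law to $(x_t)_{t\le T}$ if and only if they give the same law to $(\chi_T,x_T)$.*

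**Discussion on Assumptions.** A1 places no growth restriction on the drift. A2 says that the observed variables do not act on the drivers, as in Fu et al. (2025). The initial state may depend on the drivers in any way.

A3 concerns only the influence of $z$ on the mechanism. It holds when $b,\sigma$ are smooth and $z$ follows a smooth flow on a compact set, such as a chaotic attractor. By Fernique's theorem, it also holds when $\sigma$ does not involve $z$, $b$ is affine in $z$, and $z$ is a stationary Gaussian process with $\alpha$-Hölder paths.

**Proof Sketch.** We apply Lemma 3.1 to paths that rest at the origin and make excursions. An instantaneous round trip measures $a$, and small loops measure $\Omega$. A stay at a point $p$ multiplies $e^S$ by $e^{-\Delta U(p)}$, where $\Delta U$ is the increment of $U$ during the stay.

A path cannot make two stays at the same time, so products of increments are available only over disjoint intervals. On a grid of mesh $\delta$, the missing diagonal terms have total size $O(\delta^{2\alpha-1})$. They vanish because $\alpha>1/2$, and all joint moments follow. The full proof is in Appendix A.3.

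### 3.2 Nonparametric Identification of the Causal Mechanism

Two mechanisms with the same characteristics differ by a Doob transform. A condition on the observed law alone excludes this ambiguity.

**Theorem 3.3 (Identifiability of the Mechanism).** *Suppose two models satisfy A1–A3 and give the same law to $(x_t)_{t\ge0}$, and suppose this law satisfies*

**A4 (No Escape).** $\ \lim_{R\to\infty}\sup_t\mathbb P(|x_t|>R)=0$.

*Then $(x_t,m_t)_{t\ge0}$ and $(\hat x_t,\hat m_t)_{t\ge0}$ have the same law.*

A4 holds for every stationary or periodically stationary record. If $x$ is stationary and ergodic, one infinite trajectory determines its law, and hence the law of the mechanism.

**Proof Sketch.** By Theorem 3.2 we can couple the two models so that their characteristics coincide. Then $\hat\theta-\theta=\nabla\psi$, where $\psi$ solves a Hamilton–Jacobi–Bellman equation. Drive the two models with independent noise. The process $\psi_t(\hat x_t)-\psi_t(x_t)$ is then a local martingale plus half its quadratic variation. A4 forces it to converge to zero, which is possible only if it vanishes identically. The full proof is in Appendix A.4.

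**Corollary 1 (Graph and Interventions).** *Under A1–A4, with $\sigma$ diagonal, the directed causal graph is determined. So is the law of $x$ after any intervention that replaces some structural equations by prescribed ones, provided the modified system has a unique strong solution.*

### 3.3 Recovery of the Latent Space and Latent Variables

Hidden states that produce the same mechanism can be merged without changing the observations. This is the only obstacle to recovering the hidden process.

**Corollary 2 (Hidden Process).** *In the setting of Theorem 3.3, assume the following of both models.*

- *The map $z\mapsto m(z)=(b(\cdot,z),a(\cdot,z))$ is a homeomorphism of $\mathcal Z$ onto a closed set, for locally uniform convergence.*
- *Every nonempty open subset of $\mathcal Z$ contains $z_t$ with positive probability for some $t$.*

*Then there is a homeomorphism $h:\mathcal Z\to\hat{\mathcal Z}$ such that $(x_t,h(z_t))_{t\ge0}$ and $(\hat x_t,\hat z_t)_{t\ge0}$ have the same law.*

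*Suppose further, in both models, that $\mathcal Z$ is a finite product of nondegenerate intervals, that the mechanism $(b_i,a_{ii})$ of variable $i$ is an injective function of a subvector $z_{S_i}$, and that $\bigcap_{i:\,l\in S_i}S_i=\{l\}$ for every $l$. Then $h$ permutes the coordinates and transforms each separately.*

For compact $\mathcal Z$, the first condition asks only for continuity and injectivity. In particular, the latent dimension is identified, and it may exceed $d$. The intersection condition is that of Zheng et al. (2022), and we use it in the manner of Yao et al. (2024).

The causally related variables may themselves be hidden behind an unknown mixing function.

**Corollary 3 (Unknown Mixing).** *Suppose $\sigma$ is diagonal and only $g(x_t)$ is recorded, where $g$ is an unknown $C^3$ diffeomorphism of $\mathbb R^d$ and the equation for $g(x_t)$ satisfies A1–A4. Suppose that for every $y$ and $i\neq j$, no constant $c$ satisfies $a_{t,ii}(y)=c\,a_{t,jj}(y)$ almost surely for all $t$. Then, for any second such model with the same recorded law, $\hat g^{-1}\circ g$ permutes the coordinates and transforms each separately. The causal graphs agree up to this permutation.*

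The last step of this corollary is the classical joint diagonalization argument (Pham and Cardoso, 2001). Wang et al. (2026) identify latent diffusions from two given environments with different noise levels. Here the environments are hidden, change continuously and also confound the drift.

### 3.4 Sharpness of the Assumptions

**Proposition 3.4 (Counterexamples).** *In each of the following cases there are two models, with $d=2$ and $\sigma=I$, that have the same observed law, although one has no edges and the other has both edges.*

1. *A1, A2 and A4 hold, and the bound in A3 holds for every $\alpha<1/2$.*
2. *A1, A3 and A4 hold.*
3. *A1, A2 and A3 hold.*

The first example explains the threshold. A hidden process that is a martingale in reversed time can change every realized mechanism without changing the observed law. A continuous martingale with Hölder exponent above $1/2$ is constant.

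## 4 Estimation from Discrete Samples

No fixed sampling interval gives exact identification in this generality. Let $J$ generate planar rotations and let $\sigma=I$. The drifts $-y$ and $-y+\sin(2\pi t/\delta)Jy$ give the same law at times $0,\delta,2\delta,\dots$. However, the ambiguity vanishes uniformly as sampling becomes finer.

Fix $\alpha\in(\frac12,1]$ and constants $H$ and $(H_R)_{R\ge1}$. Let $\mathcal C$ be the set of laws of $(x_0,m)$ for which A2 holds, $\sigma$ is diagonal, and:

- $|b_t(y)|\le H(1+|y|)$, $\ H^{-1}\le\sigma_{t,ii}\le H$, and $\sup_t\mathbb E|x_t|\le H$;
- on each $[n,n+1]\times B_R$, the fields $b,\sigma,\nabla b,\nabla\sigma$ have $\alpha$-Hölder norm at most $H_R$.

Give $\mathcal C$ any metric for weak convergence, with the locally uniform topology on mechanisms.

**Proposition 4.1 (Uniform Stability).** *For every $\varepsilon>0$ there is $N$ with the following property. If two members of $\mathcal C$ give laws to $(x_{k2^{-N}})_{0\le k\le N2^N}$ that are within $1/N$ in the Prokhorov metric of the maximum norm, then the two members are within $\varepsilon$.*

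Fitting a member of $\mathcal C$ to the empirical law of such blocks by minimum distance therefore has asymptotic error at most $\varepsilon$. The blocks may come from independent records or from one stationary mixing record.

## 5 Related Work

The table compares the closest results on causal structure with hidden processes.

| Work | Observed dynamics | Main requirement | Target |
|---|---|---|---|
| Geiger et al. (2015) | Linear, discrete time | Non-Gaussian noise, few hidden components | Observed transition matrix |
| Mogensen and Hansen (2020) | General, continuous time | Graphical local independence model | Equivalence class of graphs |
| Wang et al. (2024) | Linear, deterministic | Specified hidden dynamics, rank conditions | Coefficients |
| Fu et al. (2025) | Nonparametric, acyclic, discrete time | Markov drivers, injective operators, faithfulness, variability | Latent process and graph |
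| Pennig et al. (2026) | Nonlinear diffusion | An observed instrument | Effect on an outcome's drift |
| **This paper** | Nonparametric diffusion, cycles allowed | Autonomous smooth drivers, no escape | Entire random mechanism |

Garcez Vicente and Salehkaleybar (2026) study linear diffusions with latent variables through the stationary covariance. Separating a confounder from an effect by scale or frequency is an established idea in regression (Paciorek, 2010; Schur and Peters, 2024), where cause and outcome are designated in advance.

On the probabilistic side, $S$ is an action of the type introduced by Onsager and Machlup (1953). The link between equal characteristics and Doob transforms, restated in Lemma A.2, belongs to the theory of reciprocal diffusions (Krener, 1988; Clark, 1991). Diaconis and Freedman (1980) and Adelman and Enriquez (2004) recover the law of a random Markov mechanism that is constant in time. To our knowledge, Theorems 3.2 and 3.3 are the first such results for general diffusion mechanisms that vary randomly in both state and time.

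## 6 Conclusion, Limitation, and Future Work

In continuous time, an autonomous hidden process that acts more smoothly than the noise cannot conceal causal structure in a system that does not escape. The observed law identifies the mechanisms, their graph, their response to interventions and the process that modulates them.

**Limitation and future work.** Our model resolves interactions in time, so it does not contain the discrete-time model with instantaneous edges of Fu et al. (2025). Identifiability holds within the class A1–A3, which excludes feedback and drivers with jumps or Brownian roughness. We do not settle the endpoint $\alpha=1/2$, or whether the tail bound in A3 is needed. Proposition 4.1 gives no rate and no efficient algorithm.

## Appendix A. Theorem Proofs

### A.1 Notation

Let $\mathcal F_t$ be the augmented filtration generated by $x_0$, the whole path of $z$, and $W$ up to time $t$. By A2, $W$ is a Brownian motion in this filtration, and the whole path of $m$ is $\mathcal F_0$-measurable.

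By A1, $b$ and $a^{1/2}$ are locally Lipschitz in $y$. So given $(x_0,m)$, the process $x$ has the unique diffusion law $P^m$ with these coefficients and this starting point. For almost every $(x_0,m)$ this diffusion does not explode.

When comparing two models, we choose $\alpha$, $c_R$ and $\varepsilon_R$ valid for both. In A.2 and A.3 we fix $T$, restrict to an event on which $|x_0|$ is bounded, and take $R$ so large that all chosen paths stay in $B_{R-1}$. The variable
$$K=1+\sum_{n<T}K_{n,R}$$
bounds $|\theta|$, $|\nabla\theta|$ and the Hölder constant of $\theta$ in time on $[0,T]\times B_R$. It satisfies $\mathbb Ee^{\varepsilon K^2}<\infty$ for some $\varepsilon>0$. The letter $C$ denotes deterministic constants, which may change from line to line.

### A.2 Proof of Lemma 3.1

**Step 1: an observable weight.** For $\lambda\ge1$ put $\xi=x-\gamma$, $u=\dot\gamma-\lambda\xi$, $\kappa=c_RdT$, and
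$$\tau=T\wedge\inf\Big\{t:\ |\xi_t|=1\ \text{ or }\ \lambda\int_0^t|\xi_s|^2ds=\kappa\Big\}.$$
With all fields evaluated at $(t,x_t)$, define
$$G=\exp\Big(\int_0^\tau u^\top a^{-1}dx-\tfrac12\int_0^\tau u^\top a^{-1}u\,dt\Big),\qquad L=\exp\Big(\int_0^\tau\theta\cdot dx-\tfrac12\int_0^\tau\theta^\top a\theta\,dt\Big),$$
$$F=f\big(x_0,a_{t_1}(x_{t_1}),\dots,a_{t_k}(x_{t_k})\big)\,1_{\{\tau=T\}}.$$
The matrix $a_t(x_t)$ is the derivative of the quadratic variation of $x$, and the stochastic integral in $G$ is a limit in probability of Riemann sums. Hence the law of $GF$ is determined by the law of $x$.

Substituting (1) shows that $G/L$ is the stochastic exponential of $\int_0^{\cdot\wedge\tau}\sigma^{-1}(u-b)\cdot dW$. Given $\mathcal F_0$, this integrand is bounded. Girsanov's theorem therefore gives a probability $Q=Q_\lambda$ with density $G/L$, equal to $\mathbb P$ on $\mathcal F_0$, and a $Q$-Brownian motion $\tilde W$, such that
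$$\mathbb E[GF]=\mathbb E_Q[LF],\qquad d\xi=-\lambda\xi\,dt+\sigma\,d\tilde W\quad\text{on }[0,\tau].$$
It remains to show that $\mathbb E_Q[LF]\to\mathbb E[fe^{S(\gamma)}]$ as $\lambda\to\infty$. Limits in probability below refer to $Q_\lambda$.

**Step 2: the steered path.** Let $\tilde\sigma_t=\sigma_t(x_t)$ for $t\le\tau$, and $\tilde\sigma_t=\sigma_t(\gamma_t)$ afterwards. Put
$$N_t=\int_0^t\tilde\sigma\,d\tilde W,\qquad \eta_t=\int_0^te^{-\lambda(t-s)}dN_s .$$
Then $\eta=\xi$ on $[0,\tau]$. Integration by parts gives $\eta_t=e^{-\lambda t}N_t+\int_0^t\lambda e^{-\lambda(t-s)}(N_t-N_s)\,ds$. Since $\tilde\sigma$ is bounded, Kolmogorov's criterion bounds the expected $\frac14$-Hölder norm of $N$. Thus
$$\mathbb E_Q\big[\sup_{t\le T}|\eta_t|\ \big|\ \mathcal F_0\big]\le C\lambda^{-1/4}, \tag{A1}$$
where $C$ depends only on $T$, $d$ and $c_R$.

By Itô's formula, $2\lambda\int_0^t\eta\eta^\top ds$ equals $\int_0^t\tilde\sigma\tilde\sigma^\top ds-\eta_t\eta_t^\top$ plus a martingale whose bracket is $O(\sup|\eta|^2)$. So for each $t$,
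$$\lambda\int_0^t\eta_s\eta_s^\top ds\longrightarrow\tfrac12\int_0^ta_s(\gamma_s)\,ds\quad\text{in probability}. \tag{A2}$$
The trace of the limit is at most $\kappa/2$. Together with Eq. (A1), this gives $Q(\tau=T)\to1$.

**Step 3: the limit.** Put $v_t=\theta_t(\gamma_t)$ and $r_t=\theta_t(x_t)-v_t$. Then $|r_t|\le K|\xi_t|$ up to time $\tau$. On $\{\tau=T\}$,
$$\log L=\int_0^T\theta_t(x_t)\cdot\dot\gamma_t\,dt-\tfrac12\int_0^T(\theta_t^\top a_t\theta_t)(x_t)\,dt+I_1+I_2-I_3,$$
where
$$I_1=\int_0^Tv\cdot d\eta,\qquad I_2=\int_0^\tau r\cdot dN,\qquad I_3=\lambda\int_0^\tau r\cdot\xi\,dt .$$
By Eq. (A1), the first two integrals converge to their values along $\gamma$.

Because $v$ is $\mathcal F_0$-measurable, the stochastic Fubini theorem gives
$$I_1=\int_0^T(v_s-v_s^\lambda)\cdot dN_s,\qquad v^\lambda_s=\int_s^T\lambda e^{-\lambda(t-s)}v_t\,dt .$$
The $\alpha$-Hölder norm of $v$ is at most $CK$, so $|v_s-v_s^\lambda|\le CK(\lambda^{-\alpha}+e^{-\lambda(T-s)})$. Hence this martingale has bracket at most $CK^2/\lambda$. The same bound holds for $I_2$, by the definition of $\tau$. Both terms therefore tend to zero.

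Finally, $|I_3|\le K\kappa$. For each realized mechanism, $r_t=\nabla\theta_t(\gamma_t)\xi_t+o(|\xi_t|)$ uniformly in $t$. Approximating the continuous function $\nabla\theta_t(\gamma_t)$ by step functions and using Eq. (A2), we get
$$I_3\longrightarrow\tfrac12\int_0^T\operatorname{tr}(a_t\nabla\theta_t)(\gamma_t)\,dt .$$
Thus $LF\to fe^{S(\gamma)}$ in probability.

The same estimates give $|LF|\le C\exp(CK+I_1+I_2)$, and therefore
$$\mathbb E_Q[(LF)^2]\le C\,\mathbb E\exp(CK+CK^2/\lambda).$$
This is bounded for all large $\lambda$. So the expectations exist and converge. ∎

### A.3 Proof of Theorem 3.2

Define the positive random function
$$w(y)=\exp\Big(\varphi_T(y)-\varphi_0(x_0)-\int_0^TV_t(0)\,dt\Big).$$

**Lemma A.1.** *For every $y$, the measure $A\mapsto\mathbb E[w(y)1_{\{\chi_T\in A\}}]$ is determined by the law of $x$ on $[0,T]$.*

*Proof.* **Step 1: instantaneous moves.** Since $V\ge-CK$, a path of length $\ell$ has $S(\gamma)\le C(1+\ell)K$. By dominated convergence, we may shrink the durations of finitely many segments to zero in Lemma 3.1.

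The lemma therefore applies to paths that rest at fixed points and, at finitely many times $t$, traverse a polygonal line instantaneously. Such a move contributes the line integral of $\theta_t$ to $S$. The function $f$ may depend on $a_t$ at its vertices.

Start with the path that moves from $x_0$ to $0$ at time $0$, rests there, and moves to $y$ at time $T$. It has $e^S=w(y)$. We can insert three kinds of excursion.

1. A straight round trip from $0$ to a point $p$ at time $t$ leaves $S$ unchanged. It allows $f$ to depend on $a_t(p)$.
2. On reaching $p$, run $\lfloor|s|n^2\rfloor$ times around a square of side $1/n$ in the $(i,j)$-plane, oriented according to the sign of $s\in\mathbb R$. By Green's theorem, the contribution to $S$ is bounded by $C|s|K$ and tends to $s\,\Omega_{t,ij}(p)$ as $n\to\infty$. Dominated convergence applies again.
3. Moving straight to $p$ at time $t$ and straight back at time $t'$ multiplies $e^S$ by $\exp(-(U_{t'}(p)-U_t(p)))$.

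Take all times in the grid of mesh $\delta=T2^{-n}\le1$, and let each stay of the third kind occupy one grid interval. The path then passes through the origin at every grid time. So these excursions can be combined freely, provided different stays occupy different intervals.

**Step 2: moments.** Fix finitely many values $\Omega^{(1)},\dots,\Omega^{(q)}$ of entries of $\Omega$, and a function $f\ge0$ as in Lemma 3.1 of $x_0$ and finitely many values of $a$. Fix also pairs $(t_1,p_1),\dots,(t_k,p_k)$, with repetitions allowed. All times are dyadic multiples of $T$. For $s\in\mathbb R^q$ put
$$Y=f\,w(y)\exp\Big(\sum_{i=1}^qs_i\Omega^{(i)}\Big)\le Ce^{CK}.$$
Let $\Delta_{j,l}$ be the increment of $U(p_j)$ over the $l$-th grid interval if that interval lies in $[0,t_j]$, and zero otherwise. Set $X_{j,l}=1-e^{-\Delta_{j,l}}$. For distinct $l_1,\dots,l_k$, expanding the product and applying Step 1 shows that $\mathbb E[Y\prod_jX_{j,l_j}]$ is determined. Hence so is
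$$\mathbb E\Big[Y\sum_{l_1,\dots,l_k\ \text{distinct}}\ \prod_{j=1}^kX_{j,l_j}\Big]. \tag{A3}$$

We have $|\Delta_{j,l}|\le CK^2\delta^\alpha$. With $B=CK^2\exp(CK^2\delta^\alpha)$, it follows that $|X_{j,l}|\le B\delta^\alpha$ and $|X_{j,l}-\Delta_{j,l}|\le B^2\delta^{2\alpha}$. Therefore
$$\sum_lX_{j,l}=U_{t_j}(p_j)+O(B^2\delta^{2\alpha-1}),\qquad \sum_l\prod_{j\in I}X_{j,l}=O(B^{|I|}\delta^{2\alpha-1})\quad\text{for }|I|\ge2 .$$
Every fixed moment of $B$ is bounded for small $\delta$, and $2\alpha-1>0$. So these error terms tend to zero in every $L^r$, $r<\infty$.

By inclusion–exclusion over partitions of $\{1,\dots,k\}$, the sum in Eq. (A3) is a fixed polynomial in the sums just displayed. Its only term with no factor of the second kind is $\prod_j\sum_lX_{j,l}$. Letting $\delta\to0$, we conclude that $\mathbb E[Y\prod_jU_{t_j}(p_j)]$ is determined.

**Step 3: from moments to laws.** Let $\mathbf U$ be any finite vector of values of $U$ at dyadic times. Since $|\mathbf U|\le CK^2$, it has an exponential moment under the finite measure $Y\,d\mathbb P$. Its moments therefore determine its distribution under this measure, so $\mathbb E[Y1_{\{\mathbf U\in A\}}]$ is determined for every Borel set $A$.

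As a function of $s$, this is an everywhere finite Laplace transform in $(\Omega^{(1)},\dots,\Omega^{(q)})$, and $f$ is arbitrary. Hence the joint distribution under $w(y)\,d\mathbb P$ of $x_0$ and of finitely many values of $a,\Omega,U$ at dyadic times is determined. The fields are continuous, so these values generate the $\sigma$-field of $\chi_T$. ∎

**Lemma A.2.** *Let $(x_0,m)$ and $(x_0,m^*)$ be deterministic and satisfy A1. Suppose they define non-explosive diffusions and have the same $\chi_T$. Put*
$$\psi_t(y)=\varphi_t(y)-\varphi_t^*(y)-\int_0^t\big(V_s(0)-V_s^*(0)\big)\,ds .$$
*Then, on $[0,T]$, we have $\psi\in C^{1,2}$, $\ \theta-\theta^*=\nabla\psi$, and*
$$\partial_t\psi+b^*\cdot\nabla\psi+\tfrac12\operatorname{tr}(a\nabla^2\psi)+\tfrac12\nabla\psi^\top a\nabla\psi=0. \tag{A4}$$
*Moreover, $dP^m/dP^{m^*}=w(x_T)/w^*(x_T)$ on paths up to time $T$.*

*Proof.* Since $\Omega=\Omega^*$, the field $\theta-\theta^*$ has a symmetric Jacobian. By the Poincaré lemma it is the gradient of $\varphi-\varphi^*$. The equality $U=U^*$ reads
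$$\psi_t(y)-\psi_0(y)=-\int_0^t(V_s-V_s^*)(y)\,ds .$$
Expanding $V-V^*$, with $a=a^*$, gives Eq. (A4).

Under $P^{m^*}$, Itô's formula now gives
$$\psi_t(x_t)-\psi_0(x_0)=\int_0^t\nabla\psi^\top\sigma^*dW-\tfrac12\int_0^t\nabla\psi^\top a\nabla\psi\,ds .$$
Up to the exit time from any ball, the exponential of this process is the Girsanov density that changes the drift to $b^*+a\nabla\psi=b$. Neither diffusion explodes, so we may let the radius tend to infinity. Finally, $e^{\psi_T(y)-\psi_0(x_0)}=w(y)/w^*(y)$. ∎

**Proof of the theorem.** Let $\rho$ be the sum of the laws of $\chi_T$ and $\hat\chi_T$, and let $\pi,\hat\pi$ be the densities of these laws with respect to $\rho$. Using regular conditional distributions, define
$$\bar w_c(y)=\pi(c)\,\mathbb E[w(y)\mid\chi_T=c],$$
and define $\hat w_c$ likewise for the second model. For $|x_0|,|y|\le R$ we have $w(y)\le e^{CK}$. So both functions are continuous in $y$ for $\rho$-almost every $c$.

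Fix such a $c$, and pick any one non-explosive mechanism $m^*$ satisfying A1 with characteristics $c$. Averaging Lemma A.2 over the conditional law of $m$ gives
$$\pi(c)\,\mathbb P(x\in d\omega\mid\chi_T=c)=\frac{\bar w_c(\omega_T)}{w^*(\omega_T)}\,P^{m^*}(d\omega). \tag{A5}$$
The same formula holds for the second model, with $\hat w_c$ and the same $m^*$. We compare the two formulas separately for each $c$, so $m^*$ need not be chosen measurably.

Suppose the observed laws agree. By Lemma A.1, for almost every $c$ we have $\bar w_c=\hat w_c$ at all rational points, and hence everywhere. By Eq. (A5), the joint laws of $(\chi_T,(x_t)_{t\le T})$ agree.

Conversely, suppose the laws of $(\chi_T,x_T)$ agree. Then, for almost every $c$, the two measures in Eq. (A5) have the same marginal at time $T$. Their densities depend only on $\omega_T$, so the measures are equal. Integrating over $c$ shows that the observed laws agree. ∎

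### A.4 Proof of Theorem 3.3

We first record a standard accessibility estimate in the form needed.

**Lemma A.3.** *Let $s<t$, $y\in B_R$, $0<r<1$ and $k>0$. On the event that $x_s\in B_R$ and $|\theta|\le k$ on $[s,t]\times B_{R+1}$,*
$$\mathbb P(|x_t-y|<r\mid\mathcal F_s)\ge p,$$
*where $p>0$ depends only on $t-s$, $R$, $r$, $k$, $c_{R+1}$ and $d$.*

*Proof.* Condition on $\mathcal F_s$, and let $\gamma$ be the straight path from $x_s$ to $y$. As in A.2, let $Q$ change the drift to $\dot\gamma-\lambda(x-\gamma)$ until $|x-\gamma|$ reaches $1$. By Eq. (A1), we can choose $\lambda$, depending only on the listed quantities, so that the event $E=\{\sup_{[s,t]}|x-\gamma|<r\}$ has $Q(E)\ge\frac12$.

The Girsanov integrand is bounded in terms of the same quantities, so $\mathbb E[(dQ/d\mathbb P)^2]\le C$. By Cauchy–Schwarz, $\mathbb P(E)\ge1/(4C)$. ∎

**Step 1: coupling.** By Theorem 3.2, the laws of $\chi_T$ and $\hat\chi_T$ agree for every $T$. Hence the characteristics on $[0,\infty)$ have a common law. Draw them from this law, and then draw $m$ and $\hat m$ from their conditional laws given the characteristics. Run $x$ and $\hat x$ from the common point $x_0$, using independent Brownian motions and the diffusion coefficient $a^{1/2}$. Each pair $(x,m)$ and $(\hat x,\hat m)$ retains its original law.

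Lemma A.2 gives an $\mathcal F_0$-measurable function $\psi$ on $[0,\infty)\times\mathbb R^d$ with $\hat\theta-\theta=\nabla\psi$. It satisfies Eq. (A4) with $b$ in place of $b^*$. Put
$$q_t=(\nabla\psi_t^\top a_t\nabla\psi_t)(x_t),\qquad \hat q_t=(\nabla\psi_t^\top a_t\nabla\psi_t)(\hat x_t).$$
By Itô's formula, $\psi_t(x_t)$ has drift $-q_t/2$. Since $\hat b=b+a\nabla\psi$, the process $\psi_t(\hat x_t)$ has drift $+\hat q_t/2$. The two noises are independent, so
$$D_t:=\psi_t(\hat x_t)-\psi_t(x_t)=M_t+\tfrac12\langle M\rangle_t,\qquad \langle M\rangle_t=\int_0^t(q_s+\hat q_s)\,ds,$$
for a continuous local martingale $M$ with $M_0=0$.

**Step 2: $D$ converges.** When $x_t,\hat x_t\in B_R$,
$$|D_t|\le2R\sup_{B_R}|\nabla\psi_t|. \tag{A6}$$
By assumptions A3 and A4, the family $(D_t)$ is therefore bounded in probability.

On $\{\langle M\rangle_\infty=\infty\}$, the strong law for continuous local martingales gives $M_t/\langle M\rangle_t\to0$, and so $D_t\to\infty$. This event must have probability zero. Thus $\int_0^\infty q_t\,dt<\infty$, and $D_t$ converges almost surely to a finite limit $D_\infty$.

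**Step 3: the limit is zero.** By dominated convergence, $\mathbb E\int_n^{n+1}\min(1,q_t)\,dt\to0$. So there are deterministic times $t_n\in[n,n+1]$ with $q_{t_n}\to0$ in probability.

Fix $y$, $\varepsilon>0$, $R\ge|y|+1$ and $k>0$. Let $E_n\in\mathcal F_{t_n-1}$ be the event that

- $|\nabla\psi_{t_n}(y)|>2\varepsilon$;
- $x_{t_n-1}\in B_R$;
- $|\theta|+|\nabla\theta|+|\nabla\hat\theta|\le k$ on $[t_n-1,t_n]\times B_{R+1}$.

Put $r=\min(\frac12,\varepsilon/k)$. On $E_n$, the inequality $|x_{t_n}-y|<r$ implies $q_{t_n}\ge\varepsilon^2/c_R$. Lemma A.3 gives $p>0$, independent of $n$, with
$$p\,\mathbb P(E_n)\le\mathbb P(q_{t_n}\ge\varepsilon^2/c_R)\longrightarrow0 .$$
By A4 and A3, choosing first $R$ and then $k$ large makes the last two conditions in $E_n$ hold with probability arbitrarily close to one, uniformly in $n$. Hence $\nabla\psi_{t_n}(y)\to0$ in probability for each $y$.

On each ball, the Lipschitz constants of $\nabla\psi_{t_n}$ are bounded in probability. A finite net then gives $\sup_{B_R}|\nabla\psi_{t_n}|\to0$ in probability. By Eq. (A6) and assumption A4, $D_{t_n}\to0$ in probability. Thus $D_\infty=0$.

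**Step 4: conclusion.** The process $e^{-D}=\exp(-M-\frac12\langle M\rangle)$ is a nonnegative supermartingale that starts at $1$ and converges to $1$. Therefore
$$e^{-D_t}\ge\mathbb E[e^{-D_\infty}\mid\mathcal F_t]=1,\qquad \mathbb Ee^{-D_t}\le1 .$$
It follows that $D\equiv0$. So $\langle M\rangle\equiv0$, and by continuity $\nabla\psi_t(x_t)=0$ for all $t$, almost surely.

For each $t>0$, Lemma A.3 shows that the law of $x_t$ given $\mathcal F_0$ has full support. Since $\nabla\psi_t$ is continuous and $\mathcal F_0$-measurable, it vanishes identically. Continuity in $t$ gives $\hat m=m$ almost surely.

Thus $(x_0,m)$ and $(\hat x_0,\hat m)$ have the same law. The conditional law of the observed path is $P^m$ in both models, which proves the theorem. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** The graph is defined by the law of $m$. The solution of an intervened system is a measurable function of $(x_0,m)$ and of noise independent of this pair. Both are therefore determined by Theorem 3.3. ∎

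**Corollary 2.** By the two hypotheses, $m(\mathcal Z)$ is the closure of the union over $t$ of the supports of the laws of $m_t$. Theorem 3.3 therefore gives $m(\mathcal Z)=\hat m(\hat{\mathcal Z})$. The map $h=\hat m^{-1}\circ m$ is the required homeomorphism.

For the second claim, write $z\sim_Sz'$ if $z_S=z'_S$. Two states give variable $i$ the same mechanism exactly when $z\sim_{S_i}z'$. Hence $h$ carries $\sim_{S_i}$ to $\sim_{\hat S_i}$.

On a product space, the equivalence relation generated by $\sim_S$ and $\sim_{S'}$ is $\sim_{S\cap S'}$. Consider the relations generated by subfamilies of the $\sim_{S_i}$. By the intersection condition, the maximal ones with more than one class are exactly the relations $\sim_{\{l\}}$. So $h$ matches these bijectively with their counterparts in the second model. That is, there is a bijection $\beta$ of the coordinates such that $z_l=z'_l$ if and only if $h(z)_{\beta(l)}=h(z')_{\beta(l)}$. ∎

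**Corollary 3.** Apply Theorem 3.3 to the recorded processes. Put $k=\hat g^{-1}\circ g$, fix $y$, and let $A=\nabla k(y)$. Then $Aa_t(y)A^\top$ has the law of $\hat a_t(k(y))$, so it is almost surely diagonal.

Take any $a,a'$ in the union over $t$ of the supports of $a_t(y)$. The matrix
$$(AaA^\top)(Aa'A^\top)^{-1}=A\,a\,a'^{-1}A^{-1}$$
is diagonal. If a row of $A$ had nonzero entries in columns $i\ne j$, we would have $a_{ii}/a'_{ii}=a_{jj}/a'_{jj}$ for all such $a,a'$. The ratio $a_{ii}/a_{jj}$ would then be constant, contrary to the hypothesis.

So the invertible matrix $A$ has one nonzero entry in each row and column. Its pattern is locally constant in $y$, hence constant, and $k$ has the stated form. After relabeling, Itô's formula shows that $k$ sends the $i$-th mechanism to $(k_i'b_i+\frac12k_i''a_{ii},\ k_i'^2a_{ii})$. This pair depends on another coordinate exactly when $(b_i,a_{ii})$ does. ∎

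### A.6 Proof of Proposition 3.4

Throughout, $\mathbf 1=(1,1)^\top$ and $x_0=0$. In the first two cases the model without edges is $dx=-x\,dt+dW$, which we call the reference model.

**Case 1: rough drivers.** For $t\le1$ let
$$e_t(y)=\exp\Big(-\frac{1-e^{2(t-1)}}2\Big)\sin\big(e^{t-1}\mathbf 1\cdot y\big).$$
In the reference model, this is the conditional expectation of $\sin(\mathbf 1\cdot x)$ at time $1$ given $x_t=y$. So it is space-time harmonic, and $e_0(0)=0$.

Let $B$ be an independent Brownian motion stopped on reaching $\pm\frac12$. Set $z_t=B_{1-t}$ for $t\le1$, and include the clock $t$ in the hidden state. Use the drift
$$\hat b_t(y)=-y+\nabla\log\big(1+z_te_t(y)\big)\quad(t\le1),\qquad \hat b_t(y)=-y\quad(t\ge1).$$
It has both edges. It satisfies A1, A2 and, by Fernique's theorem, the bound in A3 for every $\alpha<\frac12$.

Take a partition $0=t_0<\dots<t_n=1$, and freeze $z$ at the value $\zeta_k=z_{t_k}$ on $[t_k,t_{k+1})$. Write $E_k=e_{t_k}(x_{t_k})$. Given $z$, the likelihood ratio against the reference model is
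$$\prod_{k=0}^{n-1}\frac{1+\zeta_kE_{k+1}}{1+\zeta_kE_k}.$$
Here $E_0=0$, $\zeta_n=0$ and $\mathbb E[\zeta_k\mid\zeta_{k+1},\dots,\zeta_n]=\zeta_{k+1}$.

Hold the path $x$ fixed and average over $\zeta_0,\zeta_1,\dots$ in turn. At each stage the averaged numerator cancels the next denominator, and the final value is $1+\zeta_nE_n=1$. So the frozen model has the reference law.

As the mesh tends to zero, the differences between the frozen drifts and $\hat b$ tend to zero uniformly and stay bounded. By Girsanov's theorem and Pinsker's inequality, the laws converge in total variation. Hence $\hat b$ also produces the reference law.

**Case 2: feedback.** We use the classical all-pass filter. Let $de=-e\,dt+\mathbf 1\cdot dW$, with $e_0\sim\mathcal N(0,1)$ independent of $W$. Put $\tilde W_t=W_t-\mathbf 1\int_0^te_s\,ds$. Then
$$\mathbf 1\cdot\tilde W_t=e_t-e_0-\int_0^te_s\,ds .$$
Up to sign and time reversal, the right side is the noise that drives the time reversal of $e$. The stationary process $e$ is reversible, so $\mathbf 1\cdot\tilde W$ has the law of $\mathbf 1\cdot W$. The component orthogonal to $\mathbf 1$ is unchanged and independent of $e$. Thus $\tilde W$ is a Brownian motion in its own filtration.

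The solution of $dx=-x\,dt+d\tilde W$ therefore has the reference law. With $z=\mathbf 1\cdot x-e$, it also satisfies
$$dx=\big(-x-(\mathbf 1\cdot x-z)\mathbf 1\big)\,dt+dW,\qquad \dot z=z-2\,\mathbf 1\cdot x .$$
This model has both edges. The suprema of $|x|$ and $|e|$ over unit intervals have uniformly Gaussian tails. So do those of $|z|$ and $|\dot z|$, and A3 holds with $\alpha=1$.

**Case 3: escape.** This example is classical; see Benjamini and Lee (1997). Let $z=\pm1$ be a fair coin, constant in time, and let $b=z\mathbf 1$. This model has no edges. Its density against Wiener measure on $[0,T]$ is $e^{-T}\cosh(\mathbf 1\cdot x_T)$. That is also the density of the diffusion with drift $\tanh(\mathbf 1\cdot y)\mathbf 1$, which has both edges. ∎

### A.7 Proof of Proposition 4.1

By the Arzelà–Ascoli theorem, the mechanisms allowed in $\mathcal C$ form a compact set. On this set the diffusion law depends weakly continuously on $(x_0,m)$. This follows by stopping on leaving a large ball, applying Gronwall's inequality, and using the linear growth bound to remove the stopping.

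Hence the law of $x$ depends continuously on the law of $(x_0,m)$. The constraints $\mathbb E|x_t|\le H$ are closed by Fatou's lemma, and they make the laws of $x_0$ tight. By Prokhorov's theorem, $\mathcal C$ is compact. Each member satisfies A1–A4, with the mechanism itself as the hidden state.

Suppose the claim fails for some $\varepsilon$. For each $N$ choose a violating pair, and pass to a convergent subsequence. The two limits are at distance at least $\varepsilon$. Their observed processes have the same distribution at every finite set of dyadic times, and so have the same law. This contradicts Theorem 3.3. ∎
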